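# System Identification Under Bounded Noise: Sharp Minimax Rates Beyond Set Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded noise allows a stable linear system to be identified from a trajectory of length $T$ with error of order $1/T$. Zeng, Yu, and Ozay proved a minimax lower bound of this order and left open its dependence on the state dimension $n$ and the failure probability $\delta$. We determine both. For noise densities that jump at the edge of their support, and for polynomially small $\epsilon$, the minimax number of samples needed for spectral-norm error $\epsilon$ is $\Theta((n+\ln(1/\delta))/\epsilon)$. The constants depend only on the noise law. The upper bound holds uniformly over all stable and marginally stable matrices, with no restriction on norm, conditioning, or stability margin. It is attained by a quadratic program followed by one correction step. We also show that the membership set itself contains matrices whose error is larger by a factor of order $\sqrt n$.

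## I. Introduction

When experiments are expensive, a designer needs to know how much data a model requires, and how that requirement grows with the size of the system. We study this question for the linear system

$$x_{t+1}=Ax_t+w_t,\qquad x_t\in\mathbb R^n,\tag{1}$$

where $A$ is estimated from one trajectory $x_1,\dots,x_T$. Under Gaussian noise, least squares has error of order $\sqrt{(n+\ln(1/\delta))/T}$ for a fixed stable system and large $T$, and this order is optimal [2], [3].

Bounded noise permits faster rates. Set membership estimation (SME) [4] keeps the matrices consistent with the noise bound $\bar w$:

$$\mathcal P_T=\{A':\|x_{t+1}-A'x_t\|_\infty\le\bar w\ \text{ for all } t<T\}.$$

For systems with bounded states, Li et al. [5] bound its Frobenius diameter by $\tilde O(n^{7/2}/T)$, and Xu and Li [6] state the rate $\tilde O(n^{5/2}/T)$. Later work treats marginally stable bilinear systems [7] and analytic nonlinear systems [8], with constants that depend on the system. Yi and Neykov [9] study regression with an independent design. In the other direction, Zeng, Yu, and Ozay [1] give the lower bound $T=\Omega((1-2\delta/n)/\epsilon)$ for spectral-norm error $\epsilon$. This stays bounded as $n\to\infty$ or $\delta\to0$, and they list improving both dependences as future work.

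We close this gap from both sides, as summarized in Table I. The upper bound is the harder half. Even if every row of $A$ is estimated with the optimal error $n/T$, the row errors may align and produce spectral error $n^{3/2}/T$. Moreover, a stable matrix can have arbitrarily large transients, so neither state bounds nor mixing hold uniformly over the class.

**Table I. Error bounds under bounded noise.**

| Quantity | Bound | Norm |
|---|---|---|
| Minimax error [1] | $\Omega(1/T)$ | spectral |
| Minimax error (Thm. 1) | $\Omega((n+\ln\frac1\delta)/T)$ | spectral |
| Corrected estimator, all $\rho(A)\le1$ (Thm. 2) | $O((n+\ln\frac1\delta)/T)$ | spectral |
| SME diameter, bounded states [6] | $\tilde O(n^{5/2}/T)$ | Frobenius |
| SME diameter, damped systems (Thm. 4) | $\Omega(n^{3/2}/T)$ | spectral |

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\rho(A)$ for the spectral radius, $w^{(i)}$ for the $i$th entry of $w$, $[N]=\{1,\dots,N\}$, and $y_+=\max(y,0)$. Throughout, $\delta\in(0,1/4]$ and

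$$m:=n+\ln(1/\delta).$$

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on the noise law and may change between occurrences.

## II. Preliminaries

**Assumption 1 (Stability and Initial Condition).** $\rho(A)<1$ and $x_0=0$.

**Assumption 2 (Bounded Noise).** The variables $w_t^{(i)}$ are i.i.d. with mean zero, variance $\sigma^2$, and a known density $f$ supported in $[-\bar w,\bar w]$. The total variation $V$ of $f$ on $\mathbb R$ is finite.

We have $V\ge2\sup f\ge1/\bar w$, and $V=2\sup f$ for unimodal densities. In [1], only the probability of approaching $\pm\bar w$ is bounded. Some regularity in the interior is also needed for a lower bound. For example, noise equal to $\pm\bar w/2$ meets that boundary condition, yet a stable scalar system is then recovered exactly as $x_2/x_1-\operatorname{sign}(x_2/x_1)$.

The upper bound requires the density to jump at the boundary.

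**Assumption 3 (Sharp Boundary).** There are $f_+,f_->0$ and $\Lambda<\infty$ such that $|f(\pm(\bar w-y))-f_\pm|\le\Lambda y$ for $0<y\le\bar w$.

Uniform and centered truncated Gaussian noise satisfy both noise assumptions. Symmetry is not required.

Let $T^\star(\epsilon,\delta)$ be the least $T$ for which some estimator, possibly randomized, satisfies

$$\mathbb P_A(\|\hat A-A\|_2<\epsilon)\ge1-\delta\tag{2}$$

for every system obeying Assumption 1.

## III. Main Results

### A. Minimax Sample Complexity Lower Bound

**Theorem 1 (Minimax Lower Bound).** *Let Assumptions 1 and 2 hold, and let $\epsilon\le1/(16V\bar w)$. An estimator can satisfy (2) for all $A$ with $\|A\|_2\le1/2$ only if*

$$T\ \ge\ \frac1{V\epsilon}\max\left\{\frac n{37\sigma},\ \frac{\ln(1/\delta)}{4\bar w}\right\}\ \ge\ \frac{n+\ln(1/\delta)}{41\,V\bar w\,\epsilon}.$$

The proof is in Appendix A. As observed in [1], the KL divergence between two systems is generally infinite. We instead compare every system with one reference process whose noise density has been widened, following the reference-measure approach to Fano's inequality [10].

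### B. A Matching Estimator

Put $N=T-1$ and draw independent fair bits $b_1,\dots,b_N$. The *pilot* $\tilde A$ is the matrix of least Frobenius norm such that

$$\|x_{t+1}-\tilde Ax_t\|_\infty\le\bar w\quad\text{for all }t\in[N]\text{ with }b_t=0.$$

With residuals $r_t=x_{t+1}-\tilde Ax_t$, define

$$\hat A=\tilde A+\frac2{\sigma^2N}\sum_{t=1}^Nb_t\,\psi(r_t)\,r_{t-1}^\top,\qquad \psi(y)=\frac{\mathbf 1\{y>\bar w\}}{f_+}-\frac{\mathbf 1\{y<-\bar w\}}{f_-},\tag{3}$$

where $\psi$ acts entrywise.

**Theorem 2 (Uniform Upper Bound).** *Let Assumptions 2 and 3 hold and let $x_0=0$. There are $C_0,C$, depending only on $f$, such that for every $A$ with $\rho(A)\le1$ and every $T\ge C_0m^{20}$, the estimator (3) satisfies*

$$\mathbb P_A\left(\|\hat A-A\|_2\le C\,\frac{n+\ln(1/\delta)}T\right)\ge1-\delta.$$

Theorems 1 and 2 together give the sample complexity.

**Corollary 1.** *Under Assumptions 1–3, for all $\epsilon\le\min\{m^{-19},1/(16V\bar w)\}$,*

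$$c\,\frac{n+\ln(1/\delta)}\epsilon\le T^\star(\epsilon,\delta)\le C\,\frac{n+\ln(1/\delta)}\epsilon.$$

Estimator (3) is a one-step correction with sample splitting, a classical device in regular models [11]. For a small prediction error $d$, the variable $\psi(w+d)$ has mean about $d$ and variance only $O(|d|)$. The lagged residual serves as an instrument for $x_t$. The correction thus replaces the pilot's row errors with nearly independent, centered errors.

The difficulty is that the pilot depends on the held-out noise through later states. We remove this dependence by a change of variables that cancels the effect of each near-boundary perturbation after finitely many steps. It uses a multiple of the characteristic polynomial with small coefficients. Cayley–Hamilton filters appear in [12], [13], and our polynomial is an elementary variant of one due to Halász [14]. The proof is in Appendix C.

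We have not optimized the exponent 20. For damped systems with uniform noise, it can be reduced to 1. Let $\tilde A$ now be the least-norm matrix consistent with the transitions $t<\lfloor T/2\rfloor$, with residuals $r_t$. Let $I=\{\lfloor T/2\rfloor,\dots,T-1\}$, and let $\psi_0$ round each entry to the nearest multiple of $2\bar w$. Define

$$\hat A_0=\tilde A+\Big(\sum_{t\in I}\psi_0(r_t)x_t^\top\Big)\Big(\sum_{t\in I}x_tx_t^\top\Big)^{-1}.$$

Here the noise acts as the dither of an unbiased quantizer [15].

**Theorem 3 (Short Trajectories).** *Let the noise entries be i.i.d. uniform on $[-\bar w,\bar w]$, $x_0=0$, and $\sum_{k\ge0}\|A^k\|_2\le\kappa$. There is $C_\kappa$, depending only on $\kappa$, such that for $T\ge C_\kappa m$ we have $\|\hat A_0-A\|_2\le C_\kappa m/T$ with probability at least $1-\delta$.*

The proof is in Appendix D. On this class, with $\kappa\ge2$, Theorem 1 is therefore sharp for every $\epsilon\le1/16$.

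### C. Optimality Gap for SME

No bound on the size of the membership set can yield these rates.

**Theorem 4 (Lower Bound for the Membership Set).** *Let Assumptions 1 and 2 hold and $\sum_{k\ge0}\|A^k\|_2\le\kappa$. With probability at least $1-e^{-n^2}$, some $A'\in\mathcal P_T$ satisfies*

$$\|A'-A\|_2\ge\frac{c\,n^{3/2}}{\kappa V\bar w\,T},$$

*where $c>0$ is universal.*

The proof is in Appendix E. The theorem concerns the worst point of $\mathcal P_T$. It does not exclude that a particular selection, such as the constrained least squares estimator of [1], does better.

## IV. Conclusion

Over all stable systems, identification under bounded noise with a sharp boundary takes $\Theta((n+\ln(1/\delta))/\epsilon)$ samples once $\epsilon$ is polynomially small. Held-out constraint violations suffice to reach this rate. Whether it holds at constant accuracy over the entire stable class remains open, as does adaptation to an unknown noise density.

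## Appendix

### A. Proof of Theorem 1

Write $f_d=f(\cdot-d)$. Bounded variation gives $\int(f_d-f)_+\le V|d|/2$.

**Step 1: Dimension.** Let $\eta=8\sigma\epsilon$, let $|\mathrm df|$ be the variation measure of $f$, and set

$$\bar f(y)=f(y)+\int e^{-|y-z|/\eta}\,|\mathrm df|(z).$$

Then $\bar f\ge f$, $\int\bar f\le1+2V\eta$, and $f_d\le e^{|d|/\eta}\bar f$ almost everywhere. Let $g=\bar f/\int\bar f$. Since $y\ln y\le(y-1)(1+\ln y)$ for $y\ge1$,

$$\mathrm{KL}(f_d\|g)\le2V\eta+\Big(1+\frac{|d|}\eta\Big)\int(f_d-\bar f)_+\le2V\eta+\frac{V|d|}2+\frac{Vd^2}{2\eta}.\tag{4}$$

Take $A=e_1a^\top$, with $a$ uniform on the Euclidean ball of radius $8\epsilon\le1/2$. Given $a$, the covariance of $x_t$ is at most $\frac43\sigma^2I_n$, so $\mathbb E(a^\top x_t)^2\le\frac43\eta^2$.

Under the reference law $\mathbb Q$, let all entries of $x_1,\dots,x_T$ be independent, with density $g$ in the first coordinate and $f$ in the others. The chain rule and (4) give

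$$\mathrm{KL}(\mathbb P_A\|\mathbb Q)\le4TV\eta=32TV\sigma\epsilon.$$

If the data are drawn from $\mathbb Q$ independently of $a$, then $\|\hat A-A\|_2<\epsilon$ has probability at most $8^{-n}$, by comparing volumes in the first row. Under the true joint law its probability is at least $3/4$. Data processing yields

$$32TV\sigma\epsilon\ge\tfrac34n\ln8-\ln2\ge\tfrac54n\ln2,$$

so $T\ge n/(37V\sigma\epsilon)$.

**Step 2: Confidence.** As in [1], consider two systems, here $A_\pm=\pm\epsilon e_1e_1^\top$, with trajectory densities $p_\pm$. Their transition densities from $x_t$ have overlap at least $1-V\epsilon|x_t^{(1)}|$. Every possible trajectory has $|x_t^{(1)}|\le\bar w/(1-\epsilon)$, so this overlap is at least $e^{-2V\bar w\epsilon}$.

Bound the minimum of the two products below by the product of the minima, and integrate backward in time. The two success events are disjoint, so

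$$2\delta\ge\int\min(p_+,p_-)\ge e^{-2V\bar w\epsilon T}.$$

Since $\delta\le1/4$, this gives $T\ge\ln(1/\delta)/(4V\bar w\epsilon)$. The last inequality of the theorem follows from $\sigma\le\bar w$. ∎

### B. A Localization Lemma

From now on we rescale so that $\bar w=1$. The following lemma combines convexity with the numerator–denominator argument used for posterior contraction [16].

**Lemma 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$. Let $\mathcal C_1,\dots,\mathcal C_J$ be random closed convex sets containing $0$. Let $W(u)$ count those that do not contain $u$, and let $\overline W$ be the average of $W$ over $\mathcal B=\{\|u\|\le m\}$. For all $a,b>0$ there is $R=R(a,b)\ge2$ with the following property. If*

$$\mathbb Ee^{\overline W}\le e^{am}\qquad\text{and}\qquad\mathbb Ee^{-W(u)}\le e^{m-b\|u\|}\ \text{ whenever }\|u\|\le Rm,$$

*then $\bigcap_j\mathcal C_j\subset\{\|u\|<Rm\}$ with probability at least $1-2e^{-10m}$.*

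*Proof.* Let $\mathcal S=\{Rm/4\le\|u\|\le Rm\}$ and $Y=\int_{\mathcal S}e^{-W}/\operatorname{vol}\mathcal B$. Then $\mathbb EY\le R^ne^{m-bRm/4}$.

If the inclusion fails, the intersection contains a point $u_0$ of norm $Rm$. For $u\in\mathcal B$, the midpoint $(u_0+u)/2$ lies in $\mathcal S$, and $W((u_0+u)/2)\le W(u)$ by convexity. Jensen's inequality then gives $Y\ge2^{-n}e^{-\overline W}$.

We have $\overline W\le(a+10)m$ except with probability $e^{-10m}$. By Markov's inequality, the remaining failure probability is at most $(2R)^me^{(a+11-bR/4)m}$. This is at most $e^{-10m}$ for large $R$. ∎

We also use two standard facts. First, for $Y\in[0,1]$,

$$\mathbb Ee^{Y}\le e^{2\mathbb EY},\qquad\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}.\tag{5}$$

Second, if $S$ is a linear combination of noise entries and $y\in\mathbb R$, then $\mathbb E(y+S)^4\le C(y^2+\mathbb ES^2)^2$. The Paley–Zygmund inequality gives

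$$\mathbb P\big(|y+S|\ge\tfrac12\sqrt{\mathbb ES^2}\big)\ge c.\tag{6}$$

Call an event *likely* if it fails with probability at most $e^{-8m}$. To prove $\|M\|_2\le Cm/T$ with probability $1-\delta$, it suffices to prove $|p^\top Mv|\le Cm/T$ for each fixed pair of unit vectors on an intersection of at most 100 likely events. Indeed, a $1/4$-net of the sphere has at most $9^n$ points, passing to such nets loses a factor of 2, and $100\cdot81^ne^{-8m}\le\delta$.

### C. Proof of Theorem 2

Set

$$\ell=N^{1/19},\qquad h=\ell^{-12},\qquad\|u\|_X=\sum_{t=1}^N|u^\top x_t|.$$

The hypothesis gives $n\le m\le\ell^{0.95}$. By increasing $C_0$, we may assume that $\ell$ exceeds any constant depending on $f$.

**Step 1: A filter with small coefficients.**

**Lemma 2.** *For each integer $K\ge2$ there is a real polynomial $q(z)=\sum_{k=0}^{nK}q_kz^k$ such that*

$$q_0=1,\qquad\sum_kq_kA^{nK-k}=0,\qquad\sup_{|z|=1}|q(z)|\le e^{n(1+\ln K)/K}.$$

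*Proof.* Let $r=1-(\ln K)/K$ and $P(z)=(1-z)\sum_{k<K}(rz)^k$. For $|z|\le1$,

$$|P(z)|\le\frac{|1-z|}{|1-rz|}(1+r^K)\le\frac2{1+r}\Big(1+\frac1K\Big)\le e^{(1+\ln K)/K}.$$

Take $q(z)=\prod_jP(\lambda_jz)$, where the $\lambda_j$ are the eigenvalues of $A$. Its coefficients are real, and $z^{nK}q(1/z)$ is divisible by $\prod_j(z-\lambda_j)$. Now apply the Cayley–Hamilton theorem. ∎

**Step 2: No single state dominates.** Let $L_1=n\lfloor\ell^{16}\rfloor$ and $\|u\|_*^2=\sum_{j<L_1}\|u^\top A^j\|_2^2\ge\|u\|_2^2$.

Newton interpolation at the eigenvalues gives $A^k=\sum_{j<n}c_{k,j}\prod_{i\le j}(A-\lambda_iI_n)$. Here $c_{k,j}$ is a divided difference of $z^k$, so $|c_{k,j}|\le\binom kj$. Hence $\|u^\top A^k\|_2\le n(2N)^{n-1}\|u\|_*$ for $k\le N$. For every admissible noise sequence we obtain

$$|u^\top x_t|\le N^{3n}\|u\|_*,\qquad t\le N.$$

Fix an $N^{-5n}$-net $\mathcal U$ of the unit sphere of $\|\cdot\|_*$ with $\ln|\mathcal U|\le6n^2\ln N=o(\ell^2)$. Moving to the nearest net point changes each $u^\top x_t$ by at most $N^{-2}$.

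**Lemma 3.** *With probability at least $1-e^{-c\ell^2}$, every $u$ satisfies*

$$\|u\|_X\ge cN\|u\|_*,\qquad\max_{t\le N}|u^\top x_t|\le\ell^{-15}\|u\|_X.\tag{7}$$

*Proof.* The first bound is a block small-ball argument as in [2]. Fix $u\in\mathcal U$ and cut time into $\lfloor N/2L_1\rfloor\ge\ell^2$ blocks of length $2L_1$. Given the states before a block, $u^\top x_t$ has variance at least $\sigma^2$ throughout the block's second half. By (6), the block average of $\min(|u^\top x_t|,1)$ has conditional mean at least $c$. Azuma's inequality gives $\|u\|_X\ge cN$ except with probability $e^{-c\ell^2}$. A union bound, approximation, and homogeneity extend this to all $u$.

For the second bound, take $q$ from Lemma 2 with $K=\lfloor\ell^{16}\rfloor$. Then $|q|\le2$ on the unit circle. By Parseval's identity,

$$\sum_{k\ge1}q_k^2\le e^{2n(1+\ln K)/K}-1\le\ell^{-15}/2.$$

Extend states and noise by zero to negative times. The annihilation property gives

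$$z_t:=\sum_kq_kx_{t-k}=\sum_{j<L_1}B_jw_{t-1-j},\qquad B_j=\sum_{k\le j}q_kA^{j-k}.$$

The vectors $u^\top B_j$ are the first $L_1$ coefficients of $q(z)\sum_{j<L_1}u^\top A^jz^j$. Thus $\sum_j\|u^\top B_j\|_2^2\le4\|u\|_*^2$. Hoeffding's inequality and a $1/2$-net show that $|u^\top z_t|\le\ell\|u\|_*$ for all $u$ and $t\le N$, except with probability $2N5^ne^{-\ell^2/32}$.

Let $Y=\max_{t\le N}|u^\top x_t|$. Since $x_t=z_t-\sum_{k\ge1}q_kx_{t-k}$, the Cauchy–Schwarz inequality gives

$$Y\le\ell\|u\|_*+\big(\tfrac12\ell^{-15}Y\|u\|_X\big)^{1/2}.$$

Therefore $Y\le2\ell\|u\|_*+\frac12\ell^{-15}\|u\|_X$, and the first bound completes the proof. ∎

**Step 3: Sums over the boundary layer.** Call an entry $e=(t,i)\in[N]\times[n]$ *marked* if $|w_t^{(i)}|>1-h$. Such entries correspond to the critical inequalities of [9]. A marked entry has sign $s_e=\operatorname{sign}w_t^{(i)}$ and *depth* $\theta_e=1-|w_t^{(i)}|$. Put $s_e=0$ for unmarked entries.

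For a function $g$, let $y_t^\pm=(\pm u^\top x_t)_+\,g(w_{t-1})$ and define

$$S^\pm_{i,\beta}=\frac2{hf_\pm}\sum_{t:\ b_t=\beta,\ s_{t,i}=\pm1}y_t^\pm,\qquad S^\pm=\sum_{t=1}^Ny_t^\pm,\qquad\bar S^\pm=\sum_{t=1}^N\mathbb E[y_t^\pm\mid x_{t-1}].$$

**Lemma 4.** *Fix $g$ with $|g|\le G$. With probability at least $1-e^{-c\ell^2}$, for all $u,i,\beta$ and each sign, these three sums differ by at most $CG\ell^{-1/2}\|u\|_X$.*

*Proof.* Assume $G=1$. Fix $u\in\mathcal U$, $i$, $\beta$, a sign, and a power of two $H\in[1,2N^{3n+1}]$. Define $y_t$ as $y_t^\pm$ with $(\pm u^\top x_t)_+$ capped at $2\ell^{-15}H$.

Consider the event that (7) holds and $H/2<\|u\|_X\le H$. On this event, capping changes none of the three sums. For $\bar S^\pm$, this holds because resampling $w_{t-1}$ changes $u^\top x_t$ by at most $2\sqrt n\le\ell^{-15}H$.

The variable $J_t=\frac2{hf_\pm}\mathbf 1\{b_t=\beta,\ s_{t,i}=\pm1\}$ is independent of all earlier noise and bits. Its mean is $1+O(h)$ by Assumption 3. Consider the two martingales

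$$\sum_t(J_t-\mathbb EJ_t)y_t,\qquad\sum_t\big(y_t-\mathbb E[y_t\mid x_{t-1}]\big).$$

Both have increments at most $C\ell^{-3}H$. On our event their predictable variations are at most $Ch^{-1}\sum_ty_t^2\le C\ell^{-3}H^2$ and $CN\ell^{-30}H^2$, respectively.

Freedman's inequality [17] states that a martingale $M$ with increments bounded by $b$ satisfies

$$\mathbb P(|M|\ge a,\ \langle M\rangle\le\nu)\le2e^{-a^2/(2\nu+2ab)}.$$

With $a=\ell^{-1/2}H$, this is at most $2e^{-c\ell^2}$. There are only $e^{o(\ell^2)}$ choices in the union bound. Finally, passing from $\mathcal U$ to the whole sphere changes each sum by at most $C/(hN)$, which is negligible by (7). ∎

**Step 4: Decoupling the depths from the states.** Let $L=n\lceil\ell\rceil$. A marked entry $(t,i)$ is *isolated* if no marked entry has its time in $(t,t+L+1]$, and *crowded* otherwise. It is likely that

$$\#\text{marked}\le\ell^8,\qquad\#\text{crowded}\le9m/\ln\ell.\tag{8}$$

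The first bound is Chernoff's inequality, since the mean is at most $CnNh=o(\ell^8)$. For the second, list the entries lexicographically and extend them to an infinite sequence of trials. The gaps between marked entries are i.i.d. geometric, and each crowded entry is followed by a gap of at most $n(L+2)$. The probability that at least $k$ of the first $\lfloor\ell^8\rfloor$ gaps are this short is at most $(C\ell^8n(L+2)h)^k\le\ell^{-k}$.

Let $\theta$ be the vector of isolated depths. Let $Z$ consist of the bits $b_t$, the signs $s_e$, the crowded depths, and the pairs $(x_t,w_{t-1})$ at the times of marked entries.

**Lemma 5.** *Let $\mathcal E$ be a measurable set of pairs $(z,\theta)$. Suppose that for every fixed $z$, its section has probability at most $\eta$ when the coordinates of $\theta$ are i.i.d. uniform on $[0,h]$. Then*

$$\mathbb P\big((Z,\theta)\in\mathcal E,\ \#\mathrm{marked}\le\ell^8\big)\le2\eta.$$

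*Proof.* Condition on all bits and signs. The noise entries remain independent. Each depth has density at most $(1+Ch)/h$. Each unmarked entry has a density $f_0$ of total variation at most $2V$.

Take $q$ from Lemma 2 with $K=\lceil\ell\rceil$, so that $\sum_k|q_k|\le2\sqrt{L+1}\le\ell$. Define $w'$ from $w$ as follows. For each isolated $e=(t,i)$, add $s_e\theta_eq_k$ to $w_{t+k}^{(i)}$ for $0\le k\le\min(L,N-t)$.

This moves each isolated entry exactly to $s_e$. The other modified entries are unmarked, and different isolated entries modify disjoint sets. By the annihilation property, the modification starting at $t$ affects only $w_t,\dots,w_{t+L}$ and $x_{t+1},\dots,x_{t+L}$. Isolation therefore implies that the crowded depths, and the pairs $(x_{t'},w_{t'-1})$ at all marked times $t'$, are unchanged. Hence $Z$ is a function of $w'$ and the conditioned variables.

Use $\theta$ and the non-isolated entries of $w'$ as coordinates. This change of variables is a shear with unit Jacobian. Each shifted factor of the joint density satisfies

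$$f_0(y-s_e\theta_eq_k)\le f_0(y)+|\mathrm df_0|\big([y-h|q_k|,\ y+h|q_k|]\big).$$

The right side does not involve $\theta$, and its integral is at most $1+4Vh|q_k|$. The joint density is thus bounded by the uniform density of $\theta$ times a function of $w'$ whose integral is at most $\exp(Ch\ell^8\cdot\ell)\le2$. Integrating over $\theta$ first proves the lemma. ∎

**Step 5: Regularity of $Z$.** Fix unit vectors $p,v$. Put $\tau=4\sqrt{\ln N}$ and

$$\zeta_t=v^\top w_{t-1}\mathbf 1\{|v^\top w_{t-1}|\le\tau\},\qquad\nu_t=|v^\top w_{t-1}-\zeta_t|.$$

Integrating the tail bound $\mathbb P(|v^\top w_{t-1}|>y)\le2e^{-y^2/2}$ gives

$$\mathbb Ee^{2|\zeta_t|}\le C,\qquad\mathbb E[e^{\nu_t^2/4};\,\nu_t>0]\le4N^{-4}.\tag{9}$$

The following quantities are functions of $Z$:

$$\alpha_{t,i}(u)=\frac{(s_{t,i}u^\top x_t)_+}h,\qquad\|u\|_Z=\sum_t\big(\alpha_{t,1}(u)+\alpha_{t,1}(-u)\big).$$

Work on the events (7) and (8), and on those of Lemma 4 for the three weights $1$, $e^{|\zeta_t|}$, and $\zeta_t$.

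For the weight $1$, we have $S^++S^-=\|u\|_X$. Thus every sum $\sum_{t:b_t=\beta}\alpha_{t,i}(u)$, and hence $\|u\|_Z$, lies between $c\|u\|_X$ and $C\|u\|_X$. With $\mu_t=u^\top Ax_{t-1}$, Jensen's inequality and (7) also give

$$\sum_t(|\mu_t|+\|u\|_2)\le\bar S^++\bar S^-+N\|u\|_2\le C\|u\|_X.$$

Since $u^\top x_t=\mu_t+u^\top w_{t-1}$, (9) and the Cauchy–Schwarz inequality imply

$$\mathbb E\big[|u^\top x_t|e^{|\zeta_t|}\mid x_{t-1}\big]\le C(|\mu_t|+\|u\|_2),$$

$$\big|\mathbb E[(u^\top x_t)\zeta_t\mid x_{t-1}]-\sigma^2u^\top v\big|\le CN^{-2}(|\mu_t|+\|u\|_2).$$

Use the weight $e^{|\zeta_t|}$, noting that $e^\tau\ell^{-1/2}\le1$. We conclude that $\|\cdot\|_Z$ is a norm and that, for all $u$ and $i$,

$$\max_t\alpha_{t,i}(u)\le C\ell^{-3}\|u\|_Z,\quad\ \sum_{t:b_t=0}\alpha_{t,i}(u)\ge c\|u\|_Z,\quad\ \sum_t\alpha_{t,i}(u)e^{|\zeta_t|}\le C\|u\|_Z.\tag{10}$$

Call a value of $Z$ *regular* if $\|\cdot\|_Z$ is a norm and (8) and (10) hold.

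For a marked entry $e=(t,i)$, let $\gamma_e=\pm\zeta_t/f_\pm$ according to its sign, and let $\gamma_e=0$ otherwise. The weight $\zeta_t$ and the bound $\tau\ell^{-1/2}\le n^{-1/2}$ give, for all $u$ and $i$,

$$\sum_{t:b_t=1}\gamma_{t,i}\,\alpha_{t,i}(u)=\tfrac12(S^+_{i,1}-S^-_{i,1})=\frac{\sigma^2N}2u^\top v+O\Big(\frac{\|u\|_Z}{\sqrt n}\Big).\tag{11}$$

**Step 6: The pilot and the centered correction.** Fix a regular value of $Z$ and take the isolated depths i.i.d. uniform on $[0,h]$. Define

$$\mathcal K_i=\{u:\ s_eu^\top x_t\le\theta_e\ \text{ for all marked }e=(t,i)\text{ with }b_t=0\}.$$

Apply Lemma 1, with the norm $\|\cdot\|_Z$, to the isolated constraints in this list. For $\|u\|_Z\le Rm$ with $R$ constant, (10) gives $\alpha_e(u)\le1$. The constraints are then violated independently with probabilities $\alpha_e(u)$. By (8) and (10),

$$c\|u\|_Z-m\le\mathbb EW(u)\le C\|u\|_Z.$$

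Both $W(u)$ and $\overline W$ are sums of independent $[0,1]$-valued variables, so (5) verifies the hypotheses of the lemma. Except with probability $2ne^{-10m}\le e^{-9m}$,

$$\mathcal K_i\subset\{\|u\|_Z<Rm\}\quad\text{for all }i.\tag{12}$$

Let $u_i$ be the point of $\mathcal K_i$ closest in Euclidean norm to the $i$th row of $A$. It depends only on $Z$ and the depths with $b_t=0$. Define

$$\Xi=\sum_{\text{marked }e=(t,i):\ b_t=1}p_i\gamma_e\big(\mathbf 1\{\theta_e<s_eu_i^\top x_t\}-\alpha_e(u_i)\big).$$

Condition on the depths with $b_t=0$, and suppose (12) holds. The crowded terms contribute at most $C\tau m/\ln\ell\le m$. The isolated terms are independent and centered; call their sum $\Xi'$.

Let $\lambda=\min(f_+,f_-)$. A Bernoulli variable $B$ of mean $\alpha$ satisfies $\ln\mathbb Ee^{y(B-\alpha)}\le\alpha(e^{|y|}-1-|y|)$. For $|y|\le|p_i\zeta_t|$, the right side is at most $\alpha p_i^2e^{|\zeta_t|}$. By (10) and (12),

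$$\ln\mathbb Ee^{\pm\lambda\Xi'}\le\sum_ip_i^2\sum_t\alpha_{t,i}(u_i)e^{|\zeta_t|}\le Cm.$$

Thus $|\Xi|\le Cm$ except with probability $e^{-9m}$.

Now apply Lemma 5. Under the true law, the probability that $Z$ is regular while (12) or $|\Xi|\le Cm$ fails is at most $4e^{-9m}\le e^{-8m}$.

**Step 7: Final bound.** Work on all the preceding events. By (7) and (12), every $u\in\mathcal K_i$ satisfies

$$\max_{t\le N}|u^\top x_t|\le Cm\ell^{-15}\le h.$$

Such a $u$ cannot violate a constraint at an unmarked entry, or on the far side of a marked entry. Hence

$$\mathcal K_i=\{u:|w_t^{(i)}+u^\top x_t|\le1\text{ for all }t\text{ with }b_t=0\}.$$

It follows that $u_i^\top$ is exactly the $i$th row of $D=A-\tilde A$.

We have $r_t=w_t+Dx_t$, so $\psi(r_t^{(i)})$ vanishes at unmarked entries. At a marked entry $e=(t,i)$,

$$\psi(r_t^{(i)})\,\zeta_t=\gamma_e\mathbf 1\{\theta_e<s_eu_i^\top x_t\}.$$

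Also $|v^\top r_{t-1}-\zeta_t|\le\nu_t+\sqrt n\,h$. Let $k_t$ be the number of marked entries at time $t$. Then (3) gives

$$\frac{\sigma^2N}2p^\top(\hat A-\tilde A)v=\Xi+\sum_ip_i\sum_{t:b_t=1}\gamma_{t,i}\alpha_{t,i}(u_i)+O\Big(\sum_t\nu_t\sqrt{k_t}+\ell^8\sqrt n\,h\Big).$$

Here $\ell^8\sqrt n\,h\le1$. The variables $\nu_t$ and $k_t$ are independent, and $\mathbb Ee^{k_t/4}\le2$. Using $\nu_t\sqrt{k_t}\le(\nu_t^2+k_t)/2$ and (9), we get $\mathbb Ee^{\nu_t\sqrt{k_t}/2}\le1+8N^{-4}$. Terms with $t$ of the same parity are independent, so it is likely that $\sum_t\nu_t\sqrt{k_t}\le Cm$.

By (11), (12), and $\sum_i|p_i|\le\sqrt n$, the double sum equals $\frac{\sigma^2N}2p^\top Dv+O(m)$. Since $\hat A-A=(\hat A-\tilde A)-D$, we conclude that

$$|p^\top(\hat A-A)v|\le Cm/N.$$

The net argument at the end of Appendix B completes the proof. ∎

### D. Proof of Theorem 3

Constants in this subsection depend only on $\kappa$. Let $D=A-\tilde A$, with rows $u_i^\top$.

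**Step 1: The pilot.** Apply Lemma 1 with the norm $T\|u\|_2$ and the sets $\{u:|w_t^{(i)}+u^\top x_t|\le1\}$, $1\le t<\lfloor T/2\rfloor$. Given the past, $u$ violates constraint $t$ with probability $\min(|u^\top x_t|/2,1)$.

Since $\|x_t\|_2\le\kappa\sqrt n$, the average of this probability over $\mathcal B$ is at most $\kappa m/T$. Given only the noise up to time $t-2$, the violation probability is at least $c\|u\|_2$ for $\|u\|_2\le1$, by (6). Iterating (5) verifies both hypotheses, using only even $t$ for the second. It is therefore likely that $\max_i\|u_i\|_2\le Cm/T$.

**Step 2: The states.** For a unit vector $v$ and $j\ge0$, let

$$F_j=\Big(\sum_{t\in I}(|v^\top x_t|-j)_+^2\Big)^{1/2}.$$

This is a convex $\kappa$-Lipschitz function of the noise entries. For such functions of independent $[-1,1]$-valued variables, Talagrand's inequality [18] gives

$$\mathbb P(|F_j-\operatorname{median}F_j|>\kappa y)\le4e^{-y^2/16}.$$

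In particular, the median is within $C$ of $(\mathbb EF_j^2)^{1/2}$. Hoeffding's inequality gives $\mathbb EF_j^2\le CTe^{-cj^2}$, while $\mathbb EF_0^2\ge|I|/3$.

Let $\Sigma=\sum_{t\in I}x_tx_t^\top$. The case $j=0$ and a net show that it is likely that $\|\Sigma-\mathbb E\Sigma\|_2\le C\sqrt{mT}$, and hence that $cTI_n\preceq\Sigma\preceq CTI_n$.

Now fix $v$ and put $\tau=\lfloor\frac14\ln(T/m)\rfloor$. It is likely that

$$F_j^2\le C(Te^{-cj^2}+m+\tau-j)\quad\text{for all integers }0\le j\le\tau.$$

Let $\zeta_t$ be $v^\top x_t$ clipped to $[-\tau,\tau]$. At most $F_j^2$ indices have $|v^\top x_t|\ge j+1$. Therefore

$$\sum_{t\in I}(v^\top x_t-\zeta_t)^2=F_\tau^2\le Cm,\qquad\sum_{t\in I}e^{4|\zeta_t|}\le e^4T+\sum_{j<\tau}e^{4j+8}F_j^2\le CT.$$

**Step 3: The correction.** For $t\in I$, let $\xi_t=\psi_0(r_t)-Dx_t$. Then $\hat A_0-A=(\sum_{t\in I}\xi_tx_t^\top)\Sigma^{-1}$.

Rounding $d+w$ yields one of the two even integers adjacent to $d$, with mean $d$. Given the past, the entries $\xi_t^{(i)}$ are thus independent and centered. Each has range at most 2 and variance at most $2|u_i^\top x_t|$. Their conditional log moment generating functions at $y$ are bounded both by $y^2/2$ and by $|u_i^\top x_t|y^2e^{2|y|}$.

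Fix a unit vector $p$. Use the first bound with $y=\pm p_i(v^\top x_t-\zeta_t)$ and the second with $y=\pm p_i\zeta_t/2$. Markov's inequality for the resulting exponential supermartingales shows that it is likely that

$$\Big|\sum_{t\in I}(p^\top\xi_t)(v^\top x_t)\Big|\le Cm+\tfrac12F_\tau^2+2\sum_ip_i^2\sum_{t\in I}|u_i^\top x_t|e^{2|\zeta_t|}.$$

By the Cauchy–Schwarz inequality and Steps 1 and 2, each inner sum is at most $CT\|u_i\|_2\le Cm$. The net argument and $\|\Sigma^{-1}\|_2\le C/T$ finish the proof. ∎

### E. Proof of Theorem 4

The variables $\theta_{t,i}=1-|w_t^{(i)}|$ are independent, with density at most $V$. Let

$$\mathcal S_i=\{u:|u^\top x_t|\le\theta_{t,i}\text{ for all }t<T\}.$$

If the $i$th row of $D$ lies in $\mathcal S_i$ for every $i$, then $A+D\in\mathcal P_T$.

Let $\gamma$ be the centered Gaussian measure with covariance $\varsigma^2I_n$, where $\varsigma=\sqrt n/(\kappa VT)$. Under $\gamma$, each $u^\top x_t$ has standard deviation at most $\eta=n/(VT)$. Šidák's inequality [19] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With $\Psi(y)=\mathbb P(|\mathcal N(0,1)|\le y)$, it gives

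$$\gamma(\mathcal S_i)\ge\prod_{t<T}\Psi(\theta_{t,i}/\eta).$$

The constant $c_1=\int_0^\infty(\Psi^{-1/2}-1)$ is finite, and $\mathbb E\,\Psi(\theta_{t,i}/\eta)^{-1/2}\le1+c_1n/T$. By independence and Markov's inequality, with probability at least $1-e^{-n^2}$,

$$\prod_i\gamma(\mathcal S_i)\ge e^{-2(c_1+1)n^2}.$$

Let $\varrho_i$ be the radius of the Euclidean ball with the same volume as $\mathcal S_i$. We have $\operatorname{vol}\mathcal S_i\ge(2\pi\varsigma^2)^{n/2}\gamma(\mathcal S_i)$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $\varrho_i\ge\varsigma\sqrt{n/e}\,\gamma(\mathcal S_i)^{1/n}$. The arithmetic–geometric mean inequality gives $\sum_i\varrho_i\ge cn^2/(\kappa VT)$ with a universal $c$.

If some $\mathcal S_i$ is unbounded, the claim is immediate. Otherwise, Urysohn's inequality [20] states that the average of $\max_{u\in\mathcal S_i}u^\top v$ over unit vectors $v$ is at least $\varrho_i$. Summing over $i$, we find one unit vector $v$ and points $u_i\in\mathcal S_i$ with $\sum_iu_i^\top v\ge\sum_i\varrho_i$. The matrix $D$ with rows $u_i^\top$ then satisfies

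$$\|D\|_2\ge\|Dv\|_2\ge\frac1{\sqrt n}\sum_iu_i^\top v\ge\frac{c\,n^{3/2}}{\kappa VT}.$$

Undoing the rescaling replaces $V$ by $V\bar w$. ∎
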